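\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Def}{Definition}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\mF{\mathcal{F}}
\def\mH{\mathcal{H}}
\def\mL{\mathcal{L}}
\def\mP{\mathcal{P}}
\def\pl{p_{\rm loss}}
\def\pu{p_{\rm univ}}
\def\tr{\operatorname{tr}}

\title{\bf Lossless Softmax Pooling of $d$ Channels of Length $T$\\ Takes Asymptotically $T+2d$ Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nested Deep Learning (NDL) model replaces $d$ channels of length $T$ by $p$ softmax-weighted averages of those channels. Its authors take $p=T$ in order to retain all information. We ask how many averages, or heads, this requires. The choice $p=T$ never suffices for $d\ge2$. We prove that $T+2d-2$ heads always suffice, for all montages with at most $d$ channels simultaneously. We also prove that $(1-o(1))(T+2d)$ heads are necessary as $T\to\infty$, uniformly in $d$. The lower bound holds even when the weights and the link are trained for one scalar target, so universal approximation has the same asymptotic threshold. By comparison, $d$ heads recover almost every segment, and lossless dot-product scores need at least order $T\log d$ heads.
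\end{abstract}

\section{Introduction}

Electroencephalography (EEG) and magnetoencephalography (MEG) recordings come with different numbers of channels. A foundation model for such data must convert them to a common format. Since future tasks are unknown, the conversion should discard as little as possible.

Wei et al.\ (2024) propose NDL for this purpose. As in the attention pooling of Ilse et al.\ (2018), each head scores the channels and returns their softmax-weighted average. NDL averages the raw waveforms, so that the weights can be read as channel importances. Wei et al.\ state that nothing is lost when the number of heads equals the number of time points. We ask what the correct number is.

Related questions have been studied for sums of freely chosen features of $d$ vectors in $\R^T$. Wagstaff et al.\ (2022) show that $d$ features are necessary and sufficient when $T=1$. Dym and Gortler (2025) and Amir et al.\ (2023) obtain injectivity with $2dT+1$ features. Syed et al.\ (2026) prove that universal approximation needs $T(d-1)$ features. For attention with learned values, Yu et al.\ (2025) and Rajaraman et al.\ (2026) bound the number of heads needed for particular classes of tasks.

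Two difficulties remain for NDL. Firstly, the upper bounds do not apply, because an NDL head stays in the convex hull of its inputs. If the channels lie on a line, each head supplies one number rather than $T$. Secondly, the lower bounds do not detect this restriction. Treating the softmax numerators and denominators as $p(T+1)$ features, the bound of Syed et al.\ gives only $p\ge T(d-1)/(T+1)$.

We show that the answer is $(1+o(1))(T+2d)$. For the first difficulty, we use slowly varying scores and classify the limiting collisions by the subspace that they occupy. For the second, we prove a Borsuk--Ulam type result in which the channels and the subspace containing them move together. The choice of subspace contributes $T$ and the channels contribute $2d$. The main work is to prove that these contributions add, whatever the binary expansions of $T$ and $d$. To our knowledge, neither bound was known.

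Section 2 lists three recording configurations, and Section 3 defines the problem. Section 4 states the main theorems, which Section 5 applies to the configurations. All proofs are in the supplementary material.

We write $\Omega=[-1,1]^T$. A segment is a tuple $X=(x_1,\dots,x_d)\in\Omega^d$, and $\mu_X=d^{-1}\sum_l\delta_{x_l}$ is its empirical distribution. A function of $X$ is symmetric if it is unchanged by permuting the channels. Throughout, $d\ge2$.

\section{Three Recording Configurations}

Wei et al.\ analyze EEG data from Temple University Hospital (TUH), with $(d,T)=(22,250)$, and MEG data from the University of California, San Francisco (UCSF), with $(d,T)=(140,64)$. They transfer the MEG model to EEG data from Beijing Tiantan Hospital (BTH), with $(d,T)=(19,64)$. They set $p=T$ in each case. We use only these dimensions.

\section{Model}

For continuous scores $\omega_1,\dots,\omega_p:\Omega\to\R$, define
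\begin{equation}\label{eq:S}
m_k(X)=\frac{\sum_l e^{\omega_k(x_l)}x_l}{\sum_l e^{\omega_k(x_l)}},\qquad
S_\omega(X)=\{m_1(X),\dots,m_p(X)\}\in\R^{T\times p}.
\end{equation}
The log odds of a spike are modeled as $g\{S_\omega(X)\}$ for a continuous link $g$.

\begin{Def}
The scores are \emph{lossless} if $S_\omega(X)$ determines $X\in\Omega^d$ up to channel order. Let $\pl(d,T)$ be the least $p$ admitting lossless scores. Let $\pu(d,T)$ be the least $p$ for which every continuous symmetric function on $\Omega^d$ is a uniform limit of functions $g\circ S_\omega$, with both $g$ and $\omega$ allowed to vary.
\end{Def}

Lossless scores embed the compact space of unordered segments. By the Tietze theorem, every continuous symmetric function then equals $g\circ S_\omega$ for some $g$. Hence $\pu\le\pl$.

We say that \emph{$p$ heads fail} if there is a continuous symmetric $f:\Omega^d\to[0,1]$ such that, for all continuous scores, some segments $X^+,X^-$ satisfy
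\[
S_\omega(X^+)=S_\omega(X^-),\qquad f(X^+)=1,\qquad f(X^-)=0.
\]
Every model with at most $p$ heads then has uniform error at least $1/2$ for $f$, so $\pu>p$.

\begin{Pro}\label{pro}
(a) $T$ heads fail for every $d\ge2$. Moreover, $\pu(2,T)=\pl(2,T)=T+1$.

(b) There are $d$ scores that determine, up to order, every segment whose channels have distinct first coordinates. With $p<d$, every nonempty open set contains segments with different empirical distributions and the same $S_\omega$.

(c) Lossless linear scores $\omega_k(x)=a_k^\top x$ require $p>(T-1)\lfloor\log_4(2d)\rfloor$.
\end{Pro}

\begin{Rem}\rm
The full NDL statistic is $S_\omega(X)+c\1_T\1_p^\top$, where the scalar $c$ is a weighted sum of background signals. If all channels share one background, then $c$ does not depend on $X$, so our lower bounds apply to the full model. Our upper bounds apply whenever $c$ is known. This includes channels centered in time, for which $c$ is the average entry of the statistic.
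\end{Rem}

\section{The Number of Heads}

\begin{Th}\label{th:up}
Let $p=T+2d-2$. There are scores such that $S_\omega(X)=S_\omega(X')$ implies $\mu_X=\mu_{X'}$ for all segments with at most $d$ channels each. The functions $e^{\omega_k}$ can be chosen to be polynomials of degree at most $2d-2$, arbitrarily close to $1$ on $\Omega$. In particular, $\pl(d,T)\le T+2d-2$.
\end{Th}

The proof is in Section S4. It uses a dimension count in the style of Dym and Gortler (2025) and the shrinking-domain idea of Buczy\'nski et al.\ (2019). The additional step shows that a limiting collision imposing only $r$ equations per head already occurs inside an $r$-dimensional subspace.

\begin{Th}\label{th:low}
There is an absolute constant $C$ such that, for all $d\ge2$ and $T\ge1$,
\begin{equation}\label{eq:low}
\pu(d,T)\ \ge\ T+2d-C\left\{\frac dT+(T+d)^{3/4}\log(T+d)\right\}.
\end{equation}
The right-hand side also bounds $p$ from below for any continuous symmetric map $\Omega^d\to(\R^T)^p$ that is injective up to channel order and whose outputs lie in the linear span of the channels.
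\end{Th}

The second assertion allows signed weights computed jointly from all channels by a network of any depth. Such weights therefore give no asymptotic saving for lossless pooling. Together, the theorems give
\[
\frac{\pu(d,T)}{T+2d}\longrightarrow1,\qquad
\frac{\pl(d,T)}{T+2d}\longrightarrow1\qquad(T\to\infty),
\]
uniformly in $d\ge2$.

The proof of Theorem \ref{th:low} is in Sections S5 and S6. Lemma \ref{lem:crit} reduces failure to the nonvanishing of a characteristic class. Lemma \ref{lem:epi} evaluates this class for channels in a fixed subspace. When the subspace moves, cancellation modulo two can remove its contribution. Lemmas \ref{lem:sets} and \ref{lem:flag} show that a negligible number of extra channels prevents this.

The fixed-subspace step also gives an explicit bound. If $s\le T$, $s-1$ is a power of two, and $d-1$ has $\beta$ ones in its binary expansion, then
\begin{equation}\label{eq:explicit}
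\pu(d,T)\ge\frac{s(d-1)+(s-2)(d-1-\beta)}{s+1}.
\end{equation}

\section{Analysis of the Three Configurations}

Proposition \ref{pro}, Theorem \ref{th:up} and (\ref{eq:explicit}) with $s=33$ give the following head counts.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & Heads used & Almost every segment & $\pu$ at least & $\pl$ at most\\
\hline
TUH & 250 & 22 & 251 & 292\\
UCSF & 64 & 140 & 258 & 342\\
BTH & 64 & 19 & 65 & 100\\
\hline
\end{tabular}
\end{center}

None of the three architectures is universal. The EEG architectures have enough heads to recover almost every segment, whereas the MEG architecture loses information on every open set. One layer with 342 heads is lossless for both UCSF and BTH. For TUH, linear scores need at least 499 heads, while nonlinear scores need at most 292.

\section{Conclusion and Discussion}

Lossless pooling and universal approximation in NDL both take asymptotically $T+2d$ heads. With freely learned features, $2dT+1$ numbers suffice, which is about $2d$ columns of length $T$. The additional $T$ columns are the cost of averaging raw waveforms.

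These are worst-case results, and a particular clinical task may need far fewer heads. They do constrain regular model classes. If $p$ heads fail for $f$, every member of an equicontinuous class errs by at least $1/4$ on some ball of a fixed radius. Its $L_2$ error is therefore bounded away from zero under any design with full support.

We have not bounded the numerical conditioning of the construction in Theorem \ref{th:up}, or determined the exact thresholds in general. For $d\lesssim T^{3/4}\log T$, the error in (\ref{eq:low}) absorbs the term $2d$. The condition $T\to\infty$ cannot be dropped, since the proof of Proposition \ref{pro}(b) gives $\pl(d,1)=d$.

\section*{References}
{\small\parindent0pt\parskip3pt

Amir, T., Gortler, S. J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.

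Blagojevi\'c, P. V. M., Cohen, F. R., Crabb, M. C., L\"uck, W. and Ziegler, G. M. (2021). Equivariant cohomology of configuration spaces mod 2: the state of the art. arXiv:2004.12350.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Buczy\'nski, J., Januszkiewicz, T., Jelisiejew, J. and Micha{\l}ek, M. (2019). Constructions of $k$-regular maps using finite local schemes. arXiv:1511.05707.

Chisholm, M. E. (1979). $k$-regular mappings of $2^n$-dimensional Euclidean space. \emph{Proc. Amer. Math. Soc.} 74.

Crabb, M. C. (2025). New perspectives on a classical embedding theorem. arXiv:2504.01436.

Dym, N. and Gortler, S. J. (2025). Low-dimensional invariant embeddings for universal geometric learning. \emph{Found. Comput. Math.} 25.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D. and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

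Hung, N. H. V. (1990). The mod 2 equivariant cohomology algebras of configuration spaces. \emph{Pacific J. Math.} 143.

Ilse, M., Tomczak, J. M. and Welling, M. (2018). Attention-based deep multiple instance learning. arXiv:1802.04712.

Rajaraman, R., Sundaram, R. and Tesfaye, A. (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.

Syed, A., Nambiar, A. and Siegel, J. W. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

Tabaghi, P. and Wang, Y. (2024). Universal representation of permutation-invariant functions on vectors and tensors. \emph{Algorithmic Learning Theory}.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A. and Posner, I. (2022). Universal approximation of functions on sets. arXiv:2107.01959.

Wei, F., Mo, J., Zhang, K., Shen, H., Nagarajan, S. and Jiang, F. (2024). Nested deep learning model towards a foundation model for brain signal data. arXiv:2410.03191.

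Yu, P., Jiang, H., Bao, Z., Yu, R. and Li, Q. (2025). The effect of attention head count on transformer approximation. arXiv:2510.06662.

}

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theLem}{S\arabic{Lem}}

\section{Additional Notations}

Cohomology has coefficients in $\mathbb F_2$. For a real vector bundle $E$, we write $w(E)$ for its total Stiefel--Whitney class and $S(E)$ for its unit sphere bundle. For a bundle $\pi$ of closed manifolds, $\pi_*$ is integration along the fibers. For an exponent vector $a$, let $|a|=\sum_i a_i$, and let $[y^a]F$ be the coefficient of $y^a$ in a power series $F$.

\section{Useful Lemmas}

\begin{Lem}\label{lem:sa}
Semialgebraic maps do not increase dimension. If a semialgebraic map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
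\end{Lem}
\noindent Proof: See Bochnak et al.\ (1998, Sections 2.8 and 9.3).

\begin{Lem}\label{lem:bu}
Let $E,F$ be vector bundles of ranks $e\ge1$ and $f$ over a closed manifold. If $w(F)/w(E)$ has a nonzero component of degree greater than $f-e$, then every continuous, fiber-preserving, odd map $S(E)\to F$ has a zero.
\end{Lem}
\noindent Proof: This is the classical Euler class argument; compare Crabb (2025). Let $\lambda$ be the tautological line bundle on the projective bundle $\mathbb P(E)$, and put $u=w_1(\lambda)$. An odd map without zeros gives a nowhere vanishing section of $\lambda\otimes F$, so $\sum_i w_i(F)u^{f-i}=0$. The fiber integral of $u^n$ is the component of $1/w(E)$ of degree $n-e+1$. Multiplying by $u^j$ and integrating shows that $w(F)/w(E)$ vanishes in degree $f-e+1+j$ for every $j\ge0$.

\section{Proof of Proposition \ref{pro}}

(a) Take $f(X)=\min\{1,\max_{l,l'}\|x_l-x_{l'}\|_2/2\}$ and $p=T$. For a unit vector $v$, let $\eta_k(v)=\omega_k(v)-\omega_k(-v)$. The Borsuk--Ulam theorem, applied to the $T-1$ odd functions $\eta_k-\eta_1$, gives a $v$ at which all $\eta_k$ agree. On $X^+=(v,-v,\dots,-v)$, every head equals
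\[
m=\frac{e^{\eta_1(v)}-(d-1)}{e^{\eta_1(v)}+(d-1)}\,v.
\]
The same holds on $X^-=(m,\dots,m)$. Hence $T$ heads fail.

For $d=2$, write $X=(c+v,c-v)$. The zero score gives $c$, and the $k$th coordinate as a score gives $c+\tanh(v_k)v$. The values $v_k\tanh(v_k)$ determine every $|v_k|$. If some $v_k\ne0$, division by $\tanh|v_k|$ recovers $\pm v$. Thus $T+1$ heads are lossless.

(b) We use one coordinate as an identifier; compare Tabaghi and Wang (2024). Put $t_l=2+x_{l1}$ and $P_k=\sum_l t_l^k$. Take $\omega_k(x_l)=(k-1)\log t_l$ for $k\le d$. The first coordinate of $m_k$ is $P_k/P_{k-1}-2$. Since $P_0=d$, we recover $P_1,\dots,P_d$, and hence the $t_l$ up to order. If these are distinct, the Vandermonde system $P_{k-1}m_k=\sum_l t_l^{k-1}x_l$ determines the channels.

Every nonempty open set contains an open ball in which no two segments are permutations of each other. For $p<d$, invariance of domain forbids a continuous injection of this ball into $\R^{pT}$.

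(c) We adapt the switching construction of Dym et al.\ (2025), using second differences to match both numerators and denominators. Let $J=\lfloor\log_4(2d)\rfloor$ and suppose $p\le J(T-1)$. Divide the $a_k$ into $J$ groups of size at most $T-1$. Choose $v_j$ of norm $1/J$ orthogonal to group $j$. Let $\nu$ be the convolution of the measures $\delta_{v_j}-2\delta_0+\delta_{-v_j}$. Then
\[
\int e^{a^\top x}\,d\nu(x)=\prod_j\{2\cosh(a^\top v_j)-2\}.
\]
This function is not identically zero, but it and its gradient vanish at every $a_k$. The measure $\nu$ is integer-valued, with total mass zero and total variation at most $4^J\le2d$. Its positive and negative parts, padded with zero channels, are different unordered segments with the same $S_\omega$.

\section{Proof of Theorem \ref{th:up}}

Let $\mP$ be the space of polynomials in $z\in\R^T$ of degree at most $2d-1$. Let $\mH$ consist of those of degree at most $2d-2$ that vanish at zero. Call two segments with at most $d$ channels each an \emph{admissible pair} if they have the same mean and $\nu=\mu_X-\mu_{X'}\ne0$. The radius of the pair is its largest channel norm.

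Since $\nu$ has at most $2d$ atoms, interpolation shows that it is nonzero on $\mP$. It therefore defines a point $[\nu]$ of the projective space $\mathbb P(\mP^*)$. For a linear subspace $L\subset\R^T$, let $\mL(L)$ be the set of limits of $[\nu_n]$ along admissible pairs in $L$ with radii tending to zero. These sets are semialgebraic. Every limiting functional annihilates affine functions.

\medskip\noindent\emph{Step 1: limits in one subspace.} If $\dim L=r\ge1$, then
\begin{equation}\label{eq:dim}
\dim\mL(L)\le2(d-1)r-1.
\end{equation}
Indeed, subtracting the common mean does not change a limit, because these translations act on $\mP^*$ by operators tending to the identity. Centered admissible pairs form a set of dimension at most $2(d-1)r$. Let $A$ be its image under the map that records the radius and $[\nu]$. Radii are positive, so $\{0\}\times\mL(L)\subset\overline A\setminus A$. Lemma \ref{lem:sa} gives (\ref{eq:dim}).

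\medskip\noindent\emph{Step 2: the subspace of a limit.} For $[\Lambda]\in\mL(\R^T)$, define
\[
L_\Lambda=\{\Lambda(hz):h\in\mH\}\subset\R^T,
\]
where $\Lambda$ acts on each coordinate. Let $\Pi$ be the orthogonal projection onto $L_\Lambda$. If $a\perp L_\Lambda$, then $\Lambda\{(a^\top z)h\}=0$ for every $h$ of degree at most $2d-2$, including constants. For $F\in\mP$, the difference $F-F\circ\Pi$ is a sum of such products. Hence $\Lambda(F)=\Lambda(F\circ\Pi)$.

Apply $\Pi$ to all channels in a sequence defining $[\Lambda]$. The projected functionals, with the same normalizations, still converge to $\Lambda\ne0$. The projected pairs are therefore eventually admissible, and $[\Lambda]\in\mL(L_\Lambda)$. In particular $L_\Lambda\ne0$.

The Grassmannian of $r$-planes has dimension $r(T-r)$. By (\ref{eq:dim}), the limits with $\dim L_\Lambda=r$ form a set of dimension at most
\[
r(T-r)+2(d-1)r-1\le r(p-1)-1.
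\]
For each such limit, the equations
\begin{equation}\label{eq:bad}
\Lambda(h_kz)=0,\qquad k=2,\dots,p,
\end{equation}
define a subspace of codimension $r(p-1)$ in $\mH^{p-1}$. By Lemma \ref{lem:sa}, the union of these subspaces over all limits has positive codimension. Fix $(h_2,\dots,h_p)$ outside this union.

\medskip\noindent\emph{Step 3: the scores.} For small $\delta>0$, set $\omega_1=0$ and $\omega_k(x)=\log\{1+h_k(\delta x)\}$ for $k\ge2$. Suppose that the conclusion fails along a sequence $\delta_n\to0$. Multiply the channels of each colliding pair by $\delta_n$. The first head shows that the resulting pairs are admissible, and their radii tend to zero.

Let $m_{kn}$ be the rescaled common value of head $k$, so $m_{kn}\to0$. Both empirical distributions annihilate $(1+h_k)(z-m_{kn})$. Their difference $\nu_n$ annihilates affine functions, so
\[
\nu_n(h_kz)=\nu_n(h_k)\,m_{kn}.
\]
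Normalize $\nu_n$ in $\mP^*$ and pass to a convergent subsequence. The limit satisfies (\ref{eq:bad}), contrary to the choice of the $h_k$. Thus every sufficiently small $\delta$ works.

\section{Useful Lemmas for Theorem \ref{th:low}}

A \emph{family of $n$ channels in $s$-planes} consists of a closed manifold $B$, a rank $s$ subbundle $\gamma\subset B\times\R^T$, and sets $X_b\subset\gamma_b$ of $n$ distinct points depending continuously on $b\in B$. Its permutation bundle $\xi$ has as fiber the real functions on $X_b$. Thus $\gamma\otimes\xi$ has as fiber the displacements $v:X_b\to\gamma_b$.

\begin{Lem}\label{lem:crit}
Consider such a family with $n<d$, and a subbundle $E\subset\gamma\otimes\xi$ of rank $e\ge1$. If $w(\gamma)^p/w(E)$ has a nonzero component of degree greater than $p(s+1)-e$, then $p$ heads fail.
\end{Lem}
\noindent Proof: Rescale the family to lie in $\frac14\Omega$. For $v\in S(E_b)$, put $X(v)=\{x+\varepsilon v(x):x\in X_b\}$. By compactness, one small $\varepsilon>0$ ensures that $X(v)\subset\frac12\Omega$ and $X(v)\ne X(-v)$ for all $v$.

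We construct the target by the labeling device of Syed et al.\ (2026). Cover $S(E)$ by finitely many compact sets $U_j$ such that $X(U_j)$ and $X(-U_j)$ are disjoint sets of unordered segments. Choose distinct labels $z_j\in\Omega\setminus\frac12\Omega$. Let $A^\pm$ consist of the segments $X(\pm v)$, $v\in U_j$, padded with $d-n$ copies of $z_j$, over all $j$. These sets are compact and disjoint. Choose a continuous $f$ from unordered segments to $[0,1]$ that equals $1$ on $A^+$ and $0$ on $A^-$.

Given any scores, consider the odd map
\[
v\longmapsto\Big\{\sum_{x\in X(v)}e^{\omega_k(x)}(1,x)-\sum_{x\in X(-v)}e^{\omega_k(x)}(1,x)\Big\}_{k\le p}\in(\R\oplus\gamma_b)^p.
\]
It has a zero $v$ by Lemma \ref{lem:bu}. Choose $j$ with $v\in U_j$. All numerators and denominators in (\ref{eq:S}) agree on $X(v)$ and $X(-v)$, and they still agree after padding with $z_j$. This proves the result.

\medskip
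We next recall the epicycle manifolds of Hung (1990). Let $\kappa=2^m$, and take the complete binary tree with $\kappa$ leaves. Label its nonroot vertices by unit vectors in $\R^s$, giving opposite labels to siblings. A leaf whose path has labels $u_1,\dots,u_m$ determines the point $\sum_t4^{1-t}u_t$. These $\kappa$ points are distinct and sum to zero. For $m\ge1$ their norms lie in $[2/3,4/3]$, and for $m=0$ there is one point at zero.

The labelings form $(S^{s-1})^{\kappa-1}$. The $2^{\kappa-1}$ tree automorphisms act freely, since each nontrivial one exchanges two siblings. The quotient $Z_m$ is a closed manifold of dimension $(\kappa-1)(s-1)$. It carries a family of $\kappa$ channels, which we call a cluster. The next lemma combines known calculations (Chisholm 1979; Hung 1990; Blagojevi\'c et al.\ 2021), and we include its proof.

\begin{Lem}\label{lem:epi}
If $s-1$ is a power of two, then $\int_{Z_m}w_{\kappa-1}(\xi)\,w(\xi)^{-s}=1$.
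\end{Lem}
\noindent Proof: Write $\xi=\R\oplus\zeta$, where $\zeta$ consists of the functions with sum zero. Projecting the points onto the first $s-1$ coordinates gives a section of $\zeta^{\oplus(s-1)}$. Its value is an invertible linear function of the $\kappa-1$ projected labels, one for each sibling pair. It therefore vanishes exactly when every label is $\pm e_s$, and it does so transversally. These labelings form a single orbit. Hence
\begin{equation}\label{eq:top}
\int_{Z_m}w_{\kappa-1}(\xi)^{s-1}=1.
\end{equation}

Put $Q=2(s-1)$, a power of two with $Q\ge s$. Let $Z_m^\infty$ be the same construction in $\R^\infty$. We claim that the $Q$th power of every positive-degree class on $Z_m^\infty$ restricts to zero on $Z_m$. This is clear for $m=0$. For $m\ge1$,
\[
Z_m=S^{s-1}\times_{\mathbb Z_2}Z_{m-1}^2,\qquad
Z_m^\infty=S^\infty\times_{\mathbb Z_2}(Z_{m-1}^\infty)^2.
\]
By Steenrod's description (Blagojevi\'c et al.\ 2021, Section 3.3), the cohomology of the latter is spanned by classes $t^jP(a)$ and transfers $\tr(a\times b)$. Here $a,b$ are homogeneous classes on $Z_{m-1}^\infty$, $t$ is the class of the double cover, and $P$ is the natural, multiplicative external square, which lifts to $a\times a$.

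The projection formula gives $\tr(a\times b)^2=\tr(a^2\times b^2)+\tr(ab\times ab)$. The last term equals $2P(ab)=0$. Thus the $Q$th powers of the spanning classes are $t^{jQ}P(a^Q)$ and $\tr(a^Q\times b^Q)$. In positive degree these vanish on $Z_m$, by induction and because $t^s=0$ there. The claim follows.

Since $\xi$ extends to $Z_m^\infty$, we obtain $w(\xi)^Q=1$ and $w(\xi)^{-s}=w(\xi)^{s-2}$. The component of degree $(\kappa-1)(s-2)$ is $w_{\kappa-1}(\xi)^{s-2}$, so (\ref{eq:top}) proves the result.

\medskip
In $\mathbb F_2[y_1,\dots,y_s]$, we use the lexicographic order with $y_s>\dots>y_1$.

\begin{Lem}\label{lem:sets}
Let $H\ge1$ be an integer and $\tau=\lfloor\log_2H\rfloor$. There are sets $A_j\subset\{j+1,\dots,s\}$, $1\le j\le s$, of size at most $\tau+1$, with the following property. If $W_j$ is the span of $\{y_i:i\in A_j\}$, then the leading monomial $y^b$ of
\[
D=\prod_{j=1}^s\ \prod_{0\ne\psi\in W_j}\psi
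\]
satisfies $b_i\le H-1$ for every $i$, and $|b|\ge(s-4\tau-1)(H-1)$.
\end{Lem}
\noindent Proof: If $A_j=\{i_0<i_1<\cdots\}$, exactly $2^t$ forms in $W_j$ have leading variable $y_{i_t}$. Hence $A_j$ contributes $2^t$ to $b_{i_t}$.

Write $H=2^\tau+r$. Let $\epsilon_t(i)$ be the coefficient of $2^t$ in the binary expansion of $ir$, and put $c_i=\lfloor ir/2^\tau\rfloor-\lfloor(i-1)r/2^\tau\rfloor\in\{0,1\}$. For $1\le j\le s-2\tau-1$, let $A_j$ consist of
\[
i_t=j+2t+2-\epsilon_t(j+2t+1),\qquad 0\le t<\tau,
\]
together with $i_\tau=j+2\tau+1$ if $c_{j+2\tau+1}=1$. These indices increase strictly. Let the remaining $A_j$ be empty.

For $t<\tau$, the exponent $b_i$ receives $2^t$ from $j=i-2t-1$ if $\epsilon_t(i)=1$, and from $j=i-2t-2$ if $\epsilon_t(i-1)=0$. It receives $2^\tau$ from $j=i-2\tau-1$ if $c_i=1$. When $2\tau+2\le i\le s-2\tau$, all these $j$ are in range, and
\[
b_i=\sum_{t<\tau}2^t\{1+\epsilon_t(i)-\epsilon_t(i-1)\}+2^\tau c_i=2^\tau-1+r=H-1.
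\]
For other $i$, some nonnegative contributions may be absent. This proves the result.

\medskip
Let $\mF$ be the manifold of ordered $s$-tuples of orthogonal lines in $\R^T$. Denote its tautological line bundles by $L_i$, and put $y_i=w_1(L_i)$ and $\gamma=\bigoplus_iL_i$. The $y_i$ generate $H^*(\mF)$, because $\mF$ is an iterated projective bundle. The pairwise inner products cut out $\mF$ transversally in $(\R\mathrm P^{T-1})^s$. Consequently,
\begin{equation}\label{eq:int}
\int_{\mF}F=[y^{(T-1)\1}](\Delta F),\qquad \Delta=\prod_{i<j}(y_i+y_j).
\end{equation}

\begin{Lem}\label{lem:flag}
Let $N$ be a power of two with $N(H+s-1)\le T$, and take $W_j$ and $b$ from Lemma \ref{lem:sets}. For every $U\in H^*(\mF)$ with constant term $1$, there are $\psi_j\in W_j$ such that
\[
U^N\prod_{j=1}^s(1+y_j+\psi_j)^{-1}
\]
has a nonzero component of degree $N|b|+s(N-1)$.
\end{Lem}
\noindent Proof: Lift $U$ to a polynomial and work in $\mathbb F_2[[y]]$. Put $G_\psi=\prod_j(1+y_j+\psi_j)^{-1}$. For a finite $\mathbb F_2$-space $W$ of linear forms, Dickson's polynomial $\prod_{\psi\in W}(t+\psi)$ is additive in $t$. Its derivative is therefore $\prod_{0\ne\psi\in W}\psi$. Taking logarithmic derivatives at $t=1+y_j$ gives
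\[
\sum_{\psi\in W_1\times\dots\times W_s}G_\psi=\frac{D}{\prod_j\prod_{\varphi\in W_j}(1+y_j+\varphi)}.
\]
The lowest homogeneous part of $\Delta U\sum_\psi G_\psi$ is thus $\Delta D$. Its leading monomial is $y^a$, where $a_i=b_i+i-1$. Fix $\psi$ with $[y^a](\Delta UG_\psi)=1$.

The next step is an elementary case of the invariance of logarithmic forms under the Cartier operator. We have
\[
(\Delta U)^NG_\psi=(\Delta UG_\psi)^N\prod_j(1+y_j+\psi_j)^{N-1}.
\]
Taking an $N$th power replaces each $y_i$ by $y_i^N$. The last product has degree $s(N-1)$, so its only possible monomial with all exponents congruent to $-1$ modulo $N$ is $y^{(N-1)\1}$. That monomial has coefficient $1$, because $\psi_j$ involves only variables with index greater than $j$. Hence
\[
[y^{Na+(N-1)\1}](\Delta^NU^NG_\psi)=1.
\]

The vector $c=(T-N)\1-Na$ is nonnegative, since $a_i+1\le H+s-1$. By (\ref{eq:int}),
\[
\int_{\mF}y^c\Delta^{N-1}U^NG_\psi=1.
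\]
Only one homogeneous component of $U^NG_\psi$ contributes to this integral. Its degree is $N|a|+s(N-1)-N\binom s2=N|b|+s(N-1)$. This proves the result.

\section{Proof of Theorem \ref{th:low}}

\noindent\emph{Step 1: a fixed subspace.} Let $s\le T$ with $s-1$ a power of two. In a fixed $s$-plane, take one cluster for each power of two in the binary expansion of $d-1$. Scale the clusters by distinct powers of three to make them disjoint. Over the product of their manifolds, let $E=\gamma\otimes\xi$, of rank $s(d-1)$. By Lemma \ref{lem:epi} and the K\"unneth formula, $1/w(E)$ is nonzero in degree $(s-2)(d-1-\beta)$. Lemma \ref{lem:crit} gives (\ref{eq:explicit}). For $T\ge2$ we may choose $s\ge T/2$, and so
\begin{equation}\label{eq:fixed}
\pu(d,T)\ge2d-O(d/T+\log d).
\end{equation}
This bound is trivial for $T=1$.

\medskip\noindent\emph{Step 2: a moving subspace.} Let $s-1$, $\kappa=2^m$ and $N$ be powers of two, and let $p$ and $M$ be multiples of $N$. Let $H\ge1$ and $\tau=\lfloor\log_2H\rfloor$. We claim that $p$ heads fail if
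\begin{gather}
N(H+s-1)\le T,\qquad M\kappa+4sH<d,\label{eq:room}\\
p(s+1)\le M\kappa s+M(\kappa-1)(s-2)+N(s-4\tau-1)(H-1).\label{eq:count}
\end{gather}

Carry out the construction of $Z_m$ in each fiber of $\gamma\to\mF$. Let $q\in H^*(\mF)$ be the fiber integral of $w_{\kappa-1}(\xi)/w(\gamma\otimes\xi)$. By Lemma \ref{lem:epi}, $q$ has constant term $1$. Let $\pi:B\to\mF$ be the fiber product of $M$ copies of this bundle, with permutation bundles $\xi_1,\dots,\xi_M$. Choose $\psi_1,\dots,\psi_s$ by Lemma \ref{lem:flag}, applied to $U=w(\gamma)^{p/N}q^{M/N}$.

Besides the $M$ clusters, place channels at the vertices of the $s$ cubes
\[
C_j=\Big\{\sum_{i\in A_j\cup\{j\}}u_i:\ u_i\in L_i,\ \|u_i\|_2=1\Big\}.
\]
Each cube has at most $2^{\tau+2}\le4H$ vertices. Normalize these vertices to unit length, and scale all cubes and clusters by distinct powers of three. By (\ref{eq:room}), this gives a family of fewer than $d$ distinct channels in $\gamma$.

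The permutation bundle of $C_j$ is $\bigotimes_{i\in A_j\cup\{j\}}(\R\oplus L_i)$. It contains a line bundle with first class $\psi_j$. Tensoring with $L_j\subset\gamma$ gives a line bundle $\ell_j$ of displacements of $C_j$, with $w_1(\ell_j)=y_j+\psi_j$. Set
\[
E=\bigoplus_{i=1}^M(\gamma\otimes\xi_i)\oplus\bigoplus_{j=1}^s\ell_j,
\]
which has rank $e=M\kappa s+s$. Integrating over the $M$ clusters gives
\[
\pi_*\Big\{\frac{w(\gamma)^p}{w(E)}\prod_{i=1}^Mw_{\kappa-1}(\xi_i)\Big\}=w(\gamma)^pq^MG_\psi=U^NG_\psi.
\]
By Lemma \ref{lem:flag}, this class is nonzero in some degree at least $N|b|$. The fibers of $\pi$ have dimension $M(\kappa-1)(s-1)$. Therefore $w(\gamma)^p/w(E)$ is nonzero in some degree at least $N|b|+M(\kappa-1)(s-2)$. By Lemma \ref{lem:sets} and (\ref{eq:count}), this exceeds $p(s+1)-e$. Lemma \ref{lem:crit} proves the claim.

\medskip\noindent\emph{Step 3: the parameters.} Put $R=T+d$ and $\theta=R^{1/4}$. By enlarging $C$, we may assume that $R$ is large. If $T\le32\theta^3$, then (\ref{eq:low}) follows from (\ref{eq:fixed}). If $d\le32\theta^3$, it follows from Proposition \ref{pro}(a).

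Otherwise, choose powers of two $\kappa\in(\theta/2,\theta]$ and $N\in(\theta^2/2,\theta^2]$. Put $s=\kappa+1$ and $H=\lfloor T/N\rfloor-s+1$. Then $1\le H\le2\theta^2$ and $4sH\le16\theta^3$. Let $M$ be the largest multiple of $N$ satisfying (\ref{eq:room}). We obtain
\[
M\kappa=d-O(\theta^3),\qquad N(H-1)=T-O(\theta^3),\qquad \tau=O(\log R).
\]
The right-hand side of (\ref{eq:count}), divided by $s+1$, is thus $T+2d-O(\theta^3\log R)$. Rounding it down to a multiple $p$ of $N$ loses at most $\theta^2$. This proves (\ref{eq:low}).

\medskip\noindent\emph{Step 4: general weights.} Let $\Phi$ be continuous and symmetric, with $p$ outputs in the span of the channels. Under the hypotheses of Lemma \ref{lem:crit}, pad $X(\pm v)$ with zero channels. The odd map $v\mapsto\Phi\{X(v)\}-\Phi\{X(-v)\}$ takes values in $\gamma^{\oplus p}\subset(\R\oplus\gamma)^{\oplus p}$. It has a zero by Lemma \ref{lem:bu}, so Steps 1 and 2 also rule out injectivity of $\Phi$.

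It remains to replace the use of Proposition \ref{pro}(a). On $(v,-v,0,\dots,0)$ with $\|v\|_2=1$, output $k$ has the form $t_k(v)v$. By symmetry, $t_k$ is odd. If $p<T$, the Borsuk--Ulam theorem gives a $v$ at which all outputs vanish, as they do on the zero segment. Hence injectivity requires $p\ge T$, which suffices in Step 3. This proves the result.

\end{document}
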